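# CHANGES OF VARIABLES THAT PRESERVE NEARLY CONVEX SETS IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The O(2)-convex subsets of a Hilbert space are the closed sets near which the metric projection is single-valued and continuous. This class is known to be invariant under $C^{1,1}$ diffeomorphisms. For $1<m\le2$, and in every real Hilbert space of dimension at least two, we determine all bijections between open sets which, together with their inverses, preserve O(m)-convexity. No continuity is assumed. For $m<2$ they are exactly the diffeomorphisms whose derivative is locally Hölder continuous of order $m-1$. For $m=2$ they are the locally bi-Lipschitz homeomorphisms that bend segments by at most a second-order amount, locally uniformly. This class is strictly larger than $C^{1,1}$. The derivative always has the local modulus of continuity $t\log(1/t)$, which is sharp, and it may fail to be Lipschitz on every ball.

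**Key words.** metric projection, Hilbert space, O(m)-convexity, prox-regularity, positive reach, change of variables

**AMS subject classifications.** 41A65, 46C05, 49J52, 51A05, 52A30

## 1. Introduction.

Let $X$ be a real Hilbert space. For $x\in S\subset X$, denote by $T_S(x)$ the contingent cone and by $N_S(x)=T_S(x)^-$ its polar. Following Shapiro [11], the set $S$ is called O(m)-convex at $x_0\in S$ if there is a constant $K$ such that
$$\operatorname{dist}(y-x,T_S(x))\le K\|y-x\|^m \tag{1.1}$$
for all $x,y\in S$ near $x_0$. For such points we then have
$$(v,y-x)\le K\|v\|\,\|y-x\|^m,\qquad v\in N_S(x). \tag{1.2}$$

If a closed set is O(2)-convex at $x_0$, then its metric projection is single-valued and Lipschitz near $x_0$ [11, Thm. 2.2]. Poliquin, Rockafellar, and Thibault [10, Thm. 1.3] proved the converse, assuming only continuity of the projection, and identified the property with prox-regularity. In finite dimensions it is the local form of Federer's positive reach.

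Unlike convexity, this property survives nonlinear changes of variables. Federer [5, Thm. 4.19] proved its invariance under $C^{1,1}$ diffeomorphisms. Bangert [1] showed that on a manifold it is independent of the Riemannian metric, and Lytchak [7] describes the local structure of such sets up to $C^{1,1}$ diffeomorphisms. In Hilbert spaces, [11, §2] obtains O(2)-convexity for regular preimages of convex cones under $C^{1,1}$ mappings.

All these conditions on the mapping are sufficient. In this paper we ask exactly which changes of variables preserve O(m)-convexity. For convex sets the corresponding question is answered by the fundamental theorem of affine geometry. One would expect the answer here to be the $C^{1,m-1}$ diffeomorphisms. We show that this is correct for $1<m<2$ and false for $m=2$, the case relevant to metric projections, and we find the correct class in that case.

The closest earlier results known to us concern curves on surfaces. Le Roux and Wolff [6, Prop. 1.3] constructed nondifferentiable homeomorphisms that preserve smooth curves, and Booth [2] characterized the homeomorphisms that preserve $C^1$ curves. The induced map on directions and the use of test objects through a convergent sequence, which appear in §§3 and 4, have counterparts in [2]. For O(m)-convex sets the outcome is different, since continuous differentiability is forced.

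We shall use Desargues' theorem, the harmonic property of the complete quadrangle, and the following two results.

(E) For a nonempty closed set in $X$, the points having a nearest point in the set are dense in $X$ (Edelstein [3]).

(P) In a real vector space of dimension at least three, possibly infinite, a bijection of the set of one-dimensional subspaces that preserves coplanarity in both directions is induced by a linear bijection (see [4]).

Throughout, $\dim X\ge2$, $1<m\le2$, and $\alpha=m-1$. By $B(x,r)$ we denote a closed ball and by $[x,y]$ a segment. The letters $C$ and $c$ denote positive constants that may change from line to line.

## 2. Preservation of O(m)-convexity.

For an open set $U\subset X$, let $\mathcal C_m(U)$ be the class of relatively closed subsets of $U$ that are O(m)-convex at each of their points.

DEFINITION 2.1. A bijection $\Phi:U\to V$ between open subsets of $X$ *preserves O(m)-convexity* if, for every $S\subset U$, we have $S\in\mathcal C_m(U)$ if and only if $\Phi(S)\in\mathcal C_m(V)$.

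*Remarks.* Nothing is assumed about the continuity of $\Phi$, or about the constants in (1.1) for $S$ and $\Phi(S)$. Invertible continuous affine maps have this property, and we use them freely for normalization. On the real line every homeomorphism has it, which is why we require $\dim X\ge2$.

THEOREM 2.1. *For a bijection $\Phi:U\to V$ the following conditions are equivalent.*

(i) *$\Phi$ preserves O(m)-convexity.*

(ii) *$\Phi$ and $\Phi^{-1}$ are locally Lipschitz, and every point of $U$ has a convex neighborhood $W$ and a constant $K$ such that*
$$\operatorname{dist}\big(\Phi(z),[\Phi(x),\Phi(y)]\big)\le K\|y-x\|^m,\qquad x,y\in W,\ z\in[x,y]. \tag{2.1}$$

(iii) *$\Phi$ is a $C^1$ diffeomorphism, and every point of $U$ has a neighborhood $W$ and a constant $K$ such that*
$$\operatorname{dist}\big(\Phi(y)-\Phi(x),\ \mathbb R\,D\Phi(x)(y-x)\big)\le K\|y-x\|^m,\qquad x,y\in W. \tag{2.2}$$

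THEOREM 2.2. (a) *For $1<m<2$, a bijection $\Phi$ preserves O(m)-convexity if and only if it is a $C^1$ diffeomorphism and $D\Phi$ is locally Hölder continuous of order $m-1$.*

(b) *If $\Phi$ preserves O(2)-convexity, then locally*
$$\|D\Phi(x)-D\Phi(y)\|\le C\|x-y\|\log(1/\|x-y\|).$$
*This modulus cannot be replaced by one of smaller order.*

(c) *There is a bijection of $X$ onto itself that preserves O(2)-convexity and whose derivative is Lipschitz on no ball.*

We write $\tilde x=\Phi(x)$ for the image of a point $x$. One implication is immediate.

*Proof that* (iii) *implies* (i). For $x,y$ near a given point, (2.2) and continuous differentiability give $\lambda\in[1/2,2]$ with
$$\|\tilde y-\tilde x-\lambda D\Phi(x)(y-x)\|\le K\|y-x\|^m .$$
Since $T_{\Phi(S)}(\tilde x)=D\Phi(x)T_S(x)$, inequality (1.1) passes from $S$ to $\Phi(S)$. Applying $\lambda^{-1}D\Phi(x)^{-1}$ to the vector in the last display shows that $\Phi^{-1}$ also satisfies (iii). □

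In §§3–5 we assume (i) and prove (ii). In §6 we show that (ii) implies (iii), and §7 contains the examples.

## 3. Transformation of normal and tangent directions.

Every statement proved for $\Phi$ in §§3–5 also applies to $\Phi^{-1}$.

LEMMA 3.1. *$\Phi$ is a homeomorphism.*

*Proof.* Suppose that distinct points $x_k$ converge to $x\in U$ while $\|\tilde x_k-\tilde x\|\ge c$. The set $\{x_k\}$ is not closed in $U$, so $\{\tilde x_k\}\notin\mathcal C_m(V)$. Closed discrete sets do belong to this class, and hence $\{\tilde x_k\}$ has an accumulation point $y\in V$. The preimage of $V\cap B(y,c/2)$ is closed in $U$ and contains infinitely many $x_k$, but it does not contain $x$. This is a contradiction. □

The next lemma supplies test sets. For a unit vector $\nu$, let $\pi$ be the orthogonal projection onto $\nu^\perp$.

LEMMA 3.2. *Let $M\ge0$, $p_i\in X$, and let $\mu_i$ be unit vectors with $\|\mu_i-\nu\|\le1/4$. Put*
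$$g_i(z)=(\mu_i,z-p_i)-M\|\pi(z-p_i)\|^m .$$
*Then $S=\{z:g_i(z)\le0\text{ for all }i\}$ belongs to $\mathcal C_m(X)$.*

*Proof.* The functions $g_i$ are concave, and their gradients are $\alpha$-Hölder with a common constant. For $x,y\in S$, $e=y-x$, and $0<t\le1$,
$$g_i(x+te)\le g_i(x)+t(\nabla g_i(x),e)\le(1-t)g_i(x)+tg_i(y)+Ct\|e\|^m\le Ct\|e\|^m .$$
Also $g_i(z-s\nu)\le g_i(z)-s/2$ for $s\ge0$. Hence $x+t(e-2C\|e\|^m\nu)\in S$, and (1.1) follows. □

Note that if $z\ne0$, $\|\mu\|=1$, $\|\mu-\nu\|\le1/4$, and $0<M\|z\|^\alpha\le1/4$, then
$$(\mu,z)\le M\|z\|^m\quad\text{implies}\quad(\mu,z)<5M\|\pi z\|^m. \tag{3.1}$$
Indeed, if $(\mu,z)\ge0$, then $|(\nu,z)|\le\|z\|/2$ and so $\|\pi z\|\ge\|z\|/2$.

We call $Q,Q'\in\mathcal C_m(V)$ *complementary* if $Q\cup Q'=V$ and $Q\cap Q'$ is the boundary in $V$ of each of them.

LEMMA 3.3. *If $Q,Q'$ are complementary and $y\in Q\cap Q'$, then $N_Q(y)$ is a ray and $N_{Q'}(y)=-N_Q(y)$. The unit vector of this ray is continuous on $Q\cap Q'$.*

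*Proof.* By (E) there are unit vectors $a_k\in N_Q(y_k)$ and $b_l\in N_{Q'}(y'_l)$ with $y_k,y_l'\to y$. Consider any two such sequences. Suppose that $\|a_k+b_l\|\ge c$ for arbitrarily large $k,l$. The unit vector $w$ in the direction of $a_k+b_l$ satisfies $(a_k,w)=(b_l,w)\ge c/2$. By (1.2), for a small fixed $t>0$ and large $k,l$, the point $y+tw$ lies in neither $Q$ nor $Q'$, which is impossible.

Thus $a_k+b_l\to0$ as $k,l\to\infty$. The two sequences are therefore Cauchy, with opposite limits. Passing to the limit in (1.2) shows that the limits are normal at $y$. Since the sequences were arbitrary, uniqueness and continuity follow. □

For $x\in U$ and a unit vector $\mu$, let $H=\{z\in U:(\mu,z-x)\le0\}$. The images of $H$ and of the opposite half-space are complementary. Denote by $n(x,\mu)$ the unit normal to $\Phi(H)$ at $\tilde x$. Then $n(x,-\mu)=-n(x,\mu)$, and $n(\cdot,\mu)$ is continuous on every hyperplane orthogonal to $\mu$.

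LEMMA 3.4. *The map $n(x,\cdot)$ is a bijection of the unit sphere, and its inverse is the corresponding map for $\Phi^{-1}$. If $x\in S\in\mathcal C_m(U)$, then $\mu\in N_S(x)$ if and only if $n(x,\mu)\in N_{\Phi(S)}(\tilde x)$.*

*Proof.* Let $\mu\in N_S(x)$ and take $\nu=\mu$. By (1.2) and (3.1), for large $M$ the set $S$ is contained near $x$ in
$$D=\{z\in U:(\mu,z-x)\le M\|\pi(z-x)\|^m\}.$$
By Lemma 3.2, $D$ is complementary to the convex set given by the opposite inequality. Therefore $N_{\Phi(D)}(\tilde x)$ is a ray. Since $H\subset D$, it is the ray of $n(x,\mu)$, and hence $n(x,\mu)\in N_{\Phi(S)}(\tilde x)$.

Applying this to $\Phi^{-1}$ and $\Phi(H)$, we find that the map associated with $\Phi^{-1}$ sends $n(x,\mu)$ back to $\mu$. The rest follows by symmetry. □

Extend $n(x,\cdot)$ to $X$ by positive homogeneity. A closed convex cone $\Gamma$ is the normal cone of $(x+\Gamma^-)\cap U$ at $x$. Consequently $n(x,\cdot)$ and its inverse map closed convex cones onto closed convex cones.

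LEMMA 3.5. *If $\dim X\ge3$, there is a bounded linear isomorphism $L(x)$ such that $n(x,\mu)=L(x)\mu/\|L(x)\mu\|$ for all unit vectors $\mu$.*

*Proof.* Being odd, $n(x,\cdot)$ induces an order automorphism of the lattice of closed subspaces. By (P) there is a linear bijection $L$ for which the formula holds up to sign. Preimages under $L$ of closed hyperplanes are closed, so $L$ is bounded by the closed graph theorem (cf. Mackey [8]).

Suppose that the sign is positive for $\mu_1$ and negative for an independent vector $\mu_2$. The cone generated by $\mu_1,\mu_2$ is then mapped onto the cone generated by $L\mu_1,-L\mu_2$. The latter contains neither of the vectors $\pm L(\mu_1+\mu_2)$, which is a contradiction. Thus the sign is constant, and we absorb it in $L$. □

Now let $e\ne0$. The image $\Gamma$ of the half-space $\{\mu:(\mu,e)\le0\}$ is a proper closed convex cone with $\Gamma\cup(-\Gamma)=X$, and so it is a half-space. Hence there is a unit vector $\tau(x,e)=-\tau(x,-e)$ such that
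$$\operatorname{sign}\,(n(x,\mu),\tau(x,e))=\operatorname{sign}\,(\mu,e). \tag{3.2}$$
In particular, $n(x,\cdot)$ is induced by an isomorphism $L$ if and only if $\tau(x,\cdot)$ is induced by $(L^*)^{-1}$.

Apply Lemma 3.4 and (1.1) to a short segment $[x,x+t_0e]$. We find that the direction of $\Phi(x+te)-\Phi(x)$ tends to $\tau(x,e)$ as $t\downarrow0$. This gives the following mean value principle.

(M) *If $\tau(z,y-x)$ makes an angle at most $\theta<\pi/2$ with a vector $w$ for all $z\in[x,y]$, then so does $\tilde y-\tilde x$.*

To see this, take $\theta<\theta'<\pi/2$. Consider the set of $t\in[0,1]$ for which $\Phi(x+t(y-x))-\tilde x$ lies in the closed circular cone of angle $\theta'$ about $w$. This set is closed and contains $0$, and its largest element cannot be less than $1$.

## 4. A uniform estimate for normals.

The main difficulty is that Definition 2.1 gives no uniform constants. A single test set provides only one-sided inequalities, and only for normals in special positions. We obtain a two-sided estimate by passing through $\Phi^{-1}$ and back.

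Fix a point of $U$ and translate, so that this point and its image are $0$. For a unit vector $\nu$ put $\bar\nu=n(0,\nu)$. Consider nonzero points $p_k,x_k\to0$ and unit vectors $\mu_k\to\nu$. We call the sequence $(p_k,\mu_k,x_k)$ *$\nu$-admissible* if, for some $M$ and all $k$,
$$\begin{aligned}(\nu,p_k)&\le M\|p_k\|^m,&(\nu,x_k)&\le M\|x_k\|^m,\\ -(\mu_k,p_k)&\le M\|p_k\|^m,&(\mu_k,x_k-p_k)&\le M\|x_k-p_k\|^m.\end{aligned} \tag{4.1}$$

LEMMA 4.1. *If $(p_k,\mu_k,x_k)$ is $\nu$-admissible and $n_k=n(p_k,\mu_k)$, then $(\tilde p_k,n_k,\tilde x_k)$ is $\bar\nu$-admissible. In particular, $n_k\to\bar\nu$ in norm.*

*Proof.* It suffices to show that every subsequence has a further subsequence with this property. Increase $M$ so that $M>0$ and the first three inequalities are strict. Consider the inequality
$$(\mu_k,z-p_k)\le M\|z-p_k\|^m. \tag{4.2}$$
For fixed $k$ it is strict at $z=0$, and so it holds at $p_j$ and $x_j$ for large $j$. For fixed $z\in\{p_j,x_j\}$ it holds for large $k$, by the first line of (4.1). After passing to a subsequence, it therefore holds for all $k$ and all $z$ in $Z=\{0\}\cup\{p_j\}\cup\{x_j\}$.

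Discard finitely many terms, and let $S$ be the set of Lemma 3.2 for the pairs $(p_k,\mu_k)$ and the constant $5M$. By (3.1), $Z\subset S$ and $g_k(0)<0$. Clearly $\mu_k\in N_S(p_k)$, and letting $k\to\infty$ in the constraints gives $\nu\in N_S(0)$. The set $\tilde S=\Phi(S\cap U)$ is O(m)-convex at $0$, with normals $n_k$ at $\tilde p_k$ and $\bar\nu$ at $0$. Hence (1.2) gives the four inequalities for the image sequence.

It remains to prove that $n_k\to\bar\nu$. For $0<\gamma<1/2$ let $\Gamma_\gamma=\{z:(\nu,z)\le-\gamma\|z\|\}$. We have $g_k(z)\le g_k(0)+(\nabla g_k(0),z)$ and $\nabla g_k(0)\to\nu$. Thus all but finitely many constraints hold on $\Gamma_\gamma$, and the others hold near $0$. So $S$ contains $\Gamma_\gamma$ near $0$, and $N_S(0)=\mathbb R_+\nu$. If $\dim X=2$, every cluster point of $n_k$ belongs to $N_{\tilde S}(0)=\mathbb R_+\bar\nu$, and we are done.

If $\dim X\ge3$, we may compose $\Phi$ with a linear isomorphism and assume that $L(0)=I$. By Lemma 3.4, the contingent cone of $\Phi^{-1}(\Gamma_{2\gamma}\cap V)$ at $0$ lies in $\Gamma_{2\gamma}$. By (1.1), this set is then contained in $\Gamma_\gamma$ near $0$. Hence $\tilde S$ contains $\Gamma_{2\gamma}$ near $0$.

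Apply (1.2) to $\tilde p_k$ and $tw$, with $w\in\Gamma_{2\gamma}$ and $\|w\|\le1$. For every small $t>0$ we get
$$\limsup_k\operatorname{dist}(n_k,\Gamma_{2\gamma}^-)=\limsup_k\sup_w\,(n_k,w)\le Kt^\alpha .$$
The cone $\Gamma_{2\gamma}^-$ is circular, with axis $\nu$ and angle $\arcsin2\gamma$. Letting $t\to0$ and then $\gamma\to0$ completes the proof. □

For $\varepsilon>0$ define
$$\mathcal T=\{(p,\mu):\ 0<\|p\|\le\varepsilon,\ \|\mu\|=1,\ \|\mu-\nu\|\le\varepsilon,\ (\nu,p)\le0\le(\mu,p)\}.$$

LEMMA 4.2. *For every unit vector $\nu$ there are $\varepsilon\in(0,1)$ and $C$ with the following property. Let $(p,\mu),(q,\mu')\in\mathcal T$ and $0<\delta\le\varepsilon$, and suppose that*
$$\|p-q\|\le\delta,\qquad\|\mu-\mu'\|\le\delta^\alpha,\qquad|(\mu,p-q)|\le\delta^m .$$
*Then*
$$\|n(p,\mu)-n(q,\mu')\|\le C\rho^\alpha,\qquad\text{where }\rho=\operatorname{diam}\Phi\big(B(p,\delta)\cup B(q,\delta)\big). \tag{4.3}$$

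*Proof.* Otherwise there is a sequence of such data, whose index we suppress, with $p,q,\delta\to0$, $\mu,\mu'\to\nu$, and $\beta/\rho^\alpha\to\infty$. Here $n=n(p,\mu)$, $n'=n(q,\mu')$, and $\beta=\|n-n'\|$. Note that $\rho\to0$. Also $|(\mu',p-q)|\le2\delta^m$, so the two pairs play symmetric roles up to a factor $2$.

Put $w=(n-n')/\beta$, so that $(n,w)=-(n',w)=\beta/2$. For $z=\frac12(\tilde p+\tilde q)+tw$ consider
$$\ell=(n,z-\tilde p),\qquad\ell'=(n',z-\tilde q).$$
The quantity $\ell$ is affine in $t$ with slope $\beta/2$, and $|\ell+\ell'|=\frac12|(n-n',\tilde q-\tilde p)|\le\beta\rho/2$. Choose $t$ such that
$$t(\bar\nu,w)\le0,\qquad2\rho\le|t|\le9\rho,\qquad\|z\|\ge\rho,\qquad|\ell|\ge\beta\rho .$$
This is possible because the last two conditions exclude intervals of total length at most $6\rho$. The numbers $\ell,\ell'$ now have opposite signs and absolute values at least $\beta\rho/2$. Passing to a subsequence and exchanging the pairs if necessary, we may assume that $\ell'<0$ and $\ell\ge\beta\rho/2$.

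The distances from $z$ to $\tilde p$ and $\tilde q$ lie between $3\rho/2$ and $10\rho$. Therefore $x=\Phi^{-1}(z)$ satisfies $\|x-p\|>\delta$, and $\|\tilde p\|,\|\tilde q\|\le11\|z\|$.

The sequences $(p,\mu,p)$ and $(q,\mu',q)$ are $\nu$-admissible, so their images are $\bar\nu$-admissible. In particular,
$$(\bar\nu,z)\le\tfrac12(\bar\nu,\tilde p+\tilde q)\le C\|z\|^m .$$
Together with $\ell'<0$, this shows that $(\tilde q,n',z)$ is $\bar\nu$-admissible. By Lemma 4.1 for $\Phi^{-1}$, the sequence $(q,\mu',x)$ is $\nu$-admissible. Since $\delta<\|x-p\|$ and $\|x-q\|\le2\|x-p\|$, we obtain
$$(\mu,x-p)=(\mu',x-q)+(\mu-\mu',x-q)+(\mu,q-p)\le C\|x-p\|^m .$$
Thus $(p,\mu,x)$ is $\nu$-admissible. A last application of Lemma 4.1 gives
$$\beta\rho/2\le\ell\le C\|z-\tilde p\|^m\le C(10\rho)^m,$$
contrary to $\beta/\rho^\alpha\to\infty$. □

We record two consequences. Taking $\mu'=\mu$ and $\delta=\|p-q\|^{1/m}$ shows that $n(\cdot,\mu)$ is continuous on $\{p:(p,\mu)\in\mathcal T\}$. Next take $\mu'=\mu$ and $\delta=(2\|p\|)^{1/m}$, and let $q\to0$ in $\mu^\perp$ with $(\nu,q)\le0$. Since $n(\cdot,\mu)$ is continuous on $\mu^\perp$, we get
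$$n(p,\mu)-n(0,\mu)\to0\quad\text{as }p\to0,\text{ uniformly over }(p,\mu)\in\mathcal T. \tag{4.4}$$

## 5. Bending of segments.

We keep the normalization $\Phi(0)=0$. The following choice of $\nu$ takes the place of compactness.

Given nonzero points $p_k\to0$, pass to a subsequence along which $f_k=p_k/\|p_k\|$ converges weakly, and take a unit vector $\nu$ orthogonal to the limit. After a further subsequence and a change of sign, $(\nu,p_k)\le0$. With $\varepsilon$ from Lemma 4.2 and $r=\varepsilon/8$, we have for large $k$
$$(p_k,v/\|v\|)\in\mathcal T\qquad\text{for all }v\in B(\nu+2rf_k,r). \tag{5.1}$$

In dimension two we use sectors as well. Given a ray from $0$ and one of its sides, choose orthonormal coordinates in which the ray is the positive first axis and the side is $p_2\ge0$. Take $\nu=(0,-1)$, and for small $\sigma>0$ put
$$\Sigma=\{p:\|p\|\le\sigma,\ 0\le p_2\le\sigma p_1\},\qquad J=\{e\ne0:\sigma e_1\le e_2\le2\sigma e_1\}.$$
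If $e\in J$ and $\mu_e$ is the unit normal to $e$ close to $\nu$, then $(p,\mu_e)\in\mathcal T$ for all nonzero $p\in\Sigma$. Finitely many sectors $\Sigma$ cover a neighborhood of $0$. The same is true of the smaller sectors $\Sigma'$ obtained by replacing $\sigma$ with $\sigma/2$.

LEMMA 5.1. *For every $x\in U$ there is a linear isomorphism $A(x)$ of norm one such that $\tau(x,e)=A(x)e/\|A(x)e\|$. The map $A$ is continuous in the operator norm.*

*Proof for $\dim X\ge3$.* Existence follows from Lemma 3.5. Assume that $L(0)=I$, take $p_k\to0$ as in (5.1), and put $T_k=L(p_k)/\|L(p_k)\|$. By (4.4), the quadratic maps $v\mapsto T_kv\wedge v$ tend to zero uniformly on balls of fixed radius $r$. Taking second differences at the centers, we see that they tend to zero uniformly on the unit ball.

Thus $T_ku=\lambda_k(u)u+o(1)$ uniformly for unit vectors $u$, where $\lambda_k(u)=(T_ku,u)$. For orthonormal $u,v$, polarization gives
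$$o(1)=T_ku\wedge v+T_kv\wedge u=(\lambda_k(u)-\lambda_k(v))\,u\wedge v+o(1).$$
Fixing $u$, we obtain $\|T_k-\lambda_k(u)I\|\to0$. Hence $|\lambda_k(u)|\to1$, and the sign is positive by (4.4). This proves continuity at the point $0$, which was arbitrary.

*Proof for $\dim X=2$.* By (3.2), $\tau(x,\cdot)$ preserves independence and takes positive combinations of two independent vectors to positive combinations. For $e\in J$ the map $n(\cdot,\mu_e)$ is continuous on $\Sigma$, including the vertex. So is $\tau(\cdot,e)$, since its sign is determined by (3.2) and a second direction in $J$.

Fix independent $e,f\in J$. For $p\in\Sigma$, let $A(p)$ be the linear map of norm one that sends the rays of $e,f,e+f$ to the rays of $\tau(p,e),\tau(p,f),\tau(p,e+f)$. It is continuous on $\Sigma$.

Let $p$ be an interior point of $\Sigma$, and normalize so that $A(p)=I$. Put
$$\Psi_t(x)=\|e\|\,\frac{\Phi(p+tx)-\tilde p}{\|\Phi(p+te)-\tilde p\|}.$$
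If $y-x$ is parallel to $e$, $f$, or $e+f$, then by (M) the direction of $\Psi_t(y)-\Psi_t(x)$ tends to that of $y-x$ as $t\downarrow0$. Triangles with these three sides tile the plane, with vertex set $\mathbb Ze+\mathbb Zf$. If $\Psi_t(x)\to x$ at two vertices of a tile, the same holds at the third. Starting from $0$ and $e$, we reach every vertex.

Hence $\tau(p,x)=x/\|x\|$ for nonzero lattice vectors. The same follows for all $x\neq0$, because positive combinations are preserved. Thus $A(p)$ induces $\tau(p,\cdot)$ at interior points.

Now let $p$ lie on a radial edge of $\Sigma$, with $0<\|p\|<\sigma$. By (M) and continuity, $A(p)$ induces $\tau(p,u)$ for every $u$ pointing into the interior of $\Sigma$. By oddness and positive combinations, it does so for all $u$. The maps $A$ of overlapping sectors therefore agree on common rays near $0$, and so they have a common value at $0$. By (M) along rays, this value induces $\tau(0,\cdot)$. □

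From now on let $A(0)=I$ and $L(x)=(A(x)^*)^{-1}$. By (M),
$$\angle(\tilde x-\tilde y,\ x-y)\to0\qquad\text{as }x,y\to0,\ x\neq y. \tag{5.2}$$

LEMMA 5.2. *$\Phi$ and $\Phi^{-1}$ are locally Lipschitz.*

*Proof.* We first show that, for $p\neq q$ near $0$ and $\delta=\|p-q\|$,
$$\operatorname{diam}\Phi(B(p,\delta))\le C\|\tilde p-\tilde q\|. \tag{5.3}$$
Let $\|x-p\|=\delta$. Choose $y$ on the same sphere such that $y-p$ makes angles in $[\pi/4,3\pi/4]$ with both $x-p$ and $q-p$. The triangles $pxy$ and $pqy$ have all angles at least $\pi/8$. By (5.2), the triangles formed by the images of their vertices have angles bounded below, and hence comparable sides. This gives $\|\tilde x-\tilde p\|\le C\|\tilde q-\tilde p\|$. By (5.2), $\|\tilde x-\tilde p\|$ increases along radii, and (5.3) follows.

Suppose now that $p_k,q_k\to0$ and $\|\tilde p_k-\tilde q_k\|/\delta_k\to0$, where $\delta_k=\|p_k-q_k\|$. We may assume that $p_k\ne0$ and that (5.1) holds. For large $k$ there are pairs $(p_k,\mu),(p_k,\mu')\in\mathcal T$ with $\|\mu-\mu'\|=\delta_k^\alpha$. Since $L(p_k)\to I$, Lemma 4.2 with $p=q=p_k$ and (5.3) give
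$$\delta_k^\alpha\le C\|n(p_k,\mu)-n(p_k,\mu')\|\le C\|\tilde p_k-\tilde q_k\|^\alpha,$$
a contradiction. Thus $\Phi^{-1}$ is Lipschitz near $0$, and by symmetry so is $\Phi$. □

LEMMA 5.3. *For distinct $p,q$ near $0$ and $e=q-p$,*
$$\|\tau(p,e)-\tau(q,e)\|\le C\|p-q\|^\alpha. \tag{5.4}$$

Suppose that (5.4) holds on all subsegments of $[x,y]$, and let $z\in[x,y]$. By (M), both $\tilde z-\tilde x$ and $\tilde y-\tilde z$ make an angle $O(\|y-x\|^\alpha)$ with $\tau(x,y-x)$. This yields (2.1). Hence the lemma completes the proof that (i) implies (ii).

*Proof for $\dim X\ge3$.* Suppose that the ratio of the two sides of (5.4) tends to infinity along $p_k,q_k\to0$. By continuity of $A$, we may assume that the segments $[p_k,q_k]$ miss $0$. Let $e_k$ be their unit directions. Write $p_k=a_ke_k+b_kf_k$, with $b_k\ge0$ and a unit vector $f_k\perp e_k$.

Pass to a subsequence along which $e_k$ and $f_k$ converge weakly, and choose a unit vector $\nu$ orthogonal to both limits. The hyperplane $\nu^\perp$ cuts each segment into at most two pieces, and the ratio remains unbounded on one of them. We may therefore assume that $(\nu,\cdot)\le0$ on $[p_k,q_k]$.

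Let $\nu_k$ be the projection of $\nu$ onto $e_k^\perp$, so that $\nu_k\to\nu$, and let $r=\varepsilon/8$. For large $k$ and $v\in e_k^\perp\cap B(\nu_k+2rf_k,r)$, both $(p_k,v/\|v\|)$ and $(q_k,v/\|v\|)$ belong to $\mathcal T$. Apply Lemma 4.2 with $\mu=\mu'=v/\|v\|$ and $\delta=\delta_k=\|p_k-q_k\|$. Here $\rho\le C\delta_k$ by Lemma 5.2. Since $n(p_k,\mu)\perp\tau(p_k,e_k)$, we obtain
$$|(L(q_k)v,\tau(p_k,e_k))|\le C\delta_k^\alpha .$$
By linearity this holds, with a larger constant, for all unit vectors $v\perp e_k$. Thus $A(q_k)^{-1}\tau(p_k,e_k)$ is within $C\delta_k^\alpha$ of $\mathbb Re_k$. As $\tau(p_k,e_k)$ and $\tau(q_k,e_k)$ are both close to $e_k$, this gives (5.4), a contradiction.

*Proof for $\dim X=2$.* For segments in $\Sigma$ near $0$ with direction in $\pm J$, Lemma 4.2 gives (5.4) directly, and hence also (2.1). We reach the other directions by Desargues' theorem.

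Fix a Desargues configuration with the following properties:

- Its axis is the first coordinate axis, and corresponding sides meet at $(-1,0)$, $(0,0)$, and $(1,0)$.
- Its two triangles and its center lie above the axis.
- None of its other nine lines is horizontal.

To construct one, perturb three concurrent lines through these points to get the first triangle. Then apply a homology close to the identity, with the given axis and a generic center above it.

Let $[a,a']\subset\Sigma'$ have midpoint $b$, length $\delta$, and unit direction $e\notin\pm J$. Fix a unit vector $u\in\operatorname{int}J$, and map the configuration by
$$(h_1,h_2)\mapsto b+\delta(h_1e/2+\Lambda h_2u).$$
For a large fixed $\Lambda$, the nine lines have directions in $\pm J$, and the seven points off the axis lie in $b+J$. If $\delta\le c\|b\|$, with $c$ small, all ten points lie in $\Sigma$. Their mutual distances are comparable to $\delta$, and the angles between intersecting lines are bounded below, uniformly in $e$. By (5.2) and Lemma 5.2, the same is true of the images under $\Phi$ when $b$ is near $0$.

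The image of each of the nine collinear triples is collinear up to $O(\delta^m)$. Move the vertices of the second image triangle by $O(\delta^m)$, so that the two triangles are exactly in perspective from the image of the center. Corresponding sides then meet in three collinear points, which are within $O(\delta^m)$ of $\tilde a,\tilde b,\tilde a'$. Hence $\tilde b-\tilde a$ and $\tilde a'-\tilde b$ make an angle $O(\delta^\alpha)$ with $\tilde a'-\tilde a$. Summing over repeated bisections gives (5.4) for every segment in $\Sigma'$ whose length is at most $c$ times its distance from $0$.

Finally, any segment near $0$ splits into a bounded number of pieces, each lying in one sector $\Sigma'$ and having monotone distance from $0$. Parametrize such a piece by arc length $s\in[0,\delta]$, starting from its end nearest to $0$. The point with parameter $s$ has norm at least $s$. Subdividing at $s_j=\delta(1+c)^{-j}$ and summing the resulting geometric series proves (5.4). □

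## 6. Differentiability.

In this section we assume only condition (ii). Put $\omega(t)=t^\alpha$ if $m<2$, and $\omega(t)=t\log(1/t)$ if $m=2$. Condition (2.1) does not directly control how the image of a segment is parametrized. We recover the parametrization from harmonic quadruples, as in von Staudt's proof of the fundamental theorem of projective geometry.

LEMMA 6.1. *For $x$ near a given point of $U$ and small $h$,*
$$\|\Phi(x+h)+\Phi(x-h)-2\Phi(x)\|\le C\|h\|\,\omega(\|h\|). \tag{6.1}$$

*Proof.* Let $e,f$ be orthonormal and let $0<t\le t_0$, with $t_0$ small. All estimates below are uniform in $x,e,f,t$. Denote the point $x+t(h_1e+h_2f)$ by $(h_1,h_2)$, and consider
$$a=(-1,0),\quad b=(0,0),\quad c=(\tfrac13,0),\quad d=(1,0),$$
$$P=(0,1),\quad Q=(-\tfrac12,\tfrac12),\quad R=(\tfrac14,\tfrac14),\quad G=(0,\tfrac15).$$
The points $a,b,c,d$ are collinear, and so are the triples $aQP$, $cRP$, $QRd$, $aGR$, $cGQ$, and $PGb$. By (2.1), their images are collinear up to $O(t^m)$.

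The images of a noncollinear triple form a triangle whose sides and altitudes are comparable to $t$. Indeed, by (2.1) and connectedness, every point of a chord $[\tilde y,\tilde y']$ is within $O(t^m)$ of $\Phi([y,y'])$. Since $\Phi$ is bi-Lipschitz, the distance from each vertex to the opposite side is therefore at least a constant times $t$.

In the plane through $\tilde a,\tilde c,\tilde P$, choose $Q^*$ on the line $\tilde a\tilde P$ and $d^*$ on the line $\tilde a\tilde c$, within $O(t^m)$ of $\tilde Q$ and $\tilde d$. Define successively the intersections of lines
$$R^*=Q^*d^*\cap\tilde c\tilde P,\qquad G^*=\tilde aR^*\cap\tilde cQ^*,\qquad b^*=\tilde PG^*\cap\tilde a\tilde c .$$
At each step the two lines cross at an angle bounded below. So these points are within $O(t^m)$ of $\tilde R,\tilde G,\tilde b$. The pair $b^*,d^*$ is harmonic with respect to $\tilde a,\tilde c$, and hence
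$$\|\tilde a-\tilde b\|\,\|\tilde c-\tilde d\|=\|\tilde b-\tilde c\|\,\|\tilde a-\tilde d\|+O(t^{m+1}).$$

Put $\varphi(s)=\|\Phi(x+se)-\Phi(x)\|$, which is comparable to $|s|$. By (2.1), the last identity reads
$$\varphi(-t)\,[\varphi(t)-\varphi(t/3)]=\varphi(t/3)\,[\varphi(-t)+\varphi(t)]+O(t^{m+1}).$$
Division by $\varphi(-t)\varphi(t)\varphi(t/3)$ gives
$$\frac1{\varphi(t/3)}=\frac2{\varphi(t)}+\frac1{\varphi(-t)}+O(t^{m-2}).$$
Subtract the same relation for $-e$. For $E(t)=1/\varphi(t)-1/\varphi(-t)$ we obtain
$$E(t/3)=E(t)+O(t^{m-2}). \tag{6.2}$$

The function $E$ is bounded on $[t_0/3,t_0]$. Iteration of (6.2) gives $E(t)=O(t^{m-2})$ if $m<2$, and $E(t)=O(\log(1/t))$ if $m=2$. In both cases $\varphi(t)-\varphi(-t)=O(t\omega(t))$. Since $\Phi(x)$ is within $O(t^m)$ of $[\tilde a,\tilde d]$, it is within $O(t\omega(t))$ of the midpoint of that segment. □

*Proof that* (ii) *implies* (iii). We have $\sum_{j\ge0}\omega(2^{-j}t)\le C\omega(t)$ for small $t$. By (6.1), the limit
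$$F_x(h)=\lim_{j\to\infty}2^j\big(\Phi(x+2^{-j}h)-\Phi(x)\big)$$
therefore exists, and for small $h$
$$\|\Phi(x+h)-\Phi(x)-F_x(h)\|\le C\|h\|\,\omega(\|h\|). \tag{6.3}$$
By (6.1) again, $F_x(h)+F_x(h')=2F_x((h+h')/2)=F_x(h+h')$. Being additive and Lipschitz, $F_x$ is a bounded linear map. Thus it is the Fréchet derivative $D\Phi(x)$.

Take $\|h\|=\|y-x\|$, and apply (6.3) to the increments from $x$ to $y$, from $y$ to $y+h$, and from $x$ to $y+h$. This gives
$$\|D\Phi(x)-D\Phi(y)\|\le C\omega(\|x-y\|). \tag{6.4}$$

Because $\Phi^{-1}$ is locally Lipschitz, $D\Phi(x)$ is bounded below. Its range is also dense: for any $v$, the vectors $h_t=(\Phi^{-1}(\tilde x+tv)-x)/t$ are bounded as $t\downarrow0$, and $D\Phi(x)h_t\to v$. Hence $\Phi$ is a $C^1$ diffeomorphism.

Finally, by (2.1), the angle between $\Phi(x+h)-\Phi(x)$ and $\Phi(x+h/2)-\Phi(x)$ is $O(\|h\|^\alpha)$. Summation over the increments $2^{-j}h$ gives (2.2). □

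This completes the proof of Theorem 2.1. The estimate (6.4) proves necessity in Theorem 2.2(a) and the inequality in Theorem 2.2(b). Sufficiency in (a) follows from (iii) and Taylor's formula.

## 7. The case m = 2.

For a $C^2$ mapping define
$$\kappa(\Phi)=\sup_{x,\ \|u\|=1}\operatorname{dist}\big(D^2\Phi(x)(u,u),\ \mathbb R\,D\Phi(x)u\big).$$
This quantity vanishes for projective maps. It measures the multidimensional projective Schwarzian derivative (see [9]).

Suppose that $\|D\Phi-I\|\le1/2$. Along any segment in the domain, traversed at unit speed, the unit tangent of the image is then Lipschitz with constant $2\kappa(\Phi)$. Hence (2.1) holds on such segments with $m=2$ and $K=C\kappa(\Phi)$. The chain rule gives
$$\kappa(\Phi\circ\Psi)\le\kappa(\Phi)\|D\Psi\|_\infty^2+\|D\Phi\|_\infty\,\kappa(\Psi). \tag{7.1}$$

Fix a unit vector $a$ and consider
$$\Psi(x)=x+\psi(\|x\|)(a,x)x,\qquad|r\psi'(r)|\le\eta,\quad|r^2\psi''(r)|\le\eta\le1. \tag{7.2}$$
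For $r=\|x\|>0$ and $\|u\|=1$,
$$D\Psi(x)=I+O\big(r(|\psi(r)|+1)\big),\qquad D^2\Psi(x)(u,u)=2\psi(r)(a,u)u+O(\eta).$$
The possibly large term in the second derivative is parallel to $u$. Consequently
$$\operatorname{dist}\big(D^2\Psi(x)(u,u),\ \mathbb R\,D\Psi(x)u\big)\le C\big(\eta+r(|\psi(r)|+1)^2\big). \tag{7.3}$$

*Proof of sharpness in Theorem* 2.2(b). Take $\psi(r)=\log r$, that is,
$$\Psi(x)=x+(a,x)\,x\log\|x\|,\qquad\Psi(0)=0 .$$
This is a $C^1$ diffeomorphism of a small open ball about $0$ onto an open set, and the right side of (7.3) is bounded there. So (2.1) holds on segments missing $0$, and by continuity on all segments. Thus $\Psi$ preserves O(2)-convexity. On the other hand,
$$D\Psi(ta)a-D\Psi(0)a=(2t\log t+t)a,\qquad t>0. \qquad\square$$

*Proof of Theorem* 2.2(c). Given $\eta\in(0,1)$, $\Lambda>0$, and an integer $j\ge1$, choose $r_0<1/(3j)$ with $r_0(\Lambda+1)^2\le\eta$. Take a smooth function $\psi$ as in (7.2), with values in $[0,\Lambda]$, equal to $\Lambda$ near $0$ and to $0$ for $r\ge r_0$. A slowly varying function of $\log r$ will do.

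Let $Z_j$ be a maximal $1/j$-separated subset of $X$. Define $\Psi_j(z+x)=z+\Psi(x)$ for $z\in Z_j$ and $\|x\|\le r_0$, and let $\Psi_j$ be the identity elsewhere. This map is smooth, with bounded second derivative. Moreover,
$$\|\Psi_j-\mathrm{id}\|_\infty+\|D\Psi_j-I\|_\infty+\kappa(\Psi_j)\le C\eta,$$
with $C$ independent of $\Lambda$.

Put $\Phi_0=\mathrm{id}$ and $\Phi_j=\Phi_{j-1}\circ\Psi_j$, choosing the parameters as follows. Given $\varepsilon_j>0$, first take $\eta$ so small that
$$\|\Phi_j-\Phi_{j-1}\|_\infty+\|D\Phi_j-D\Phi_{j-1}\|_\infty\le\varepsilon_j,\qquad\kappa(\Phi_j)\le\kappa(\Phi_{j-1})+2^{-j}.$$
This is possible by (7.1) and because $D\Phi_{j-1}$ is Lipschitz. We require $\sum\varepsilon_j\le1/2$. For $z\in Z_j$ and small $t>0$,
$$D\Phi_j(z+ta)a=(1+2\Lambda t)\,D\Phi_{j-1}\big(z+(t+\Lambda t^2)a\big)a .$$
Taking $\Lambda$ large, we therefore find $t_j\in(0,1/j)$ such that
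$$\|D\Phi_j(z+t_ja)-D\Phi_j(z)\|\ge2jt_j\qquad\text{for all }z\in Z_j .$$
Choose the later tolerances so that $\sum_{i>j}\varepsilon_i\le jt_j/2$.

The limit $\Phi$ is $C^1$ and satisfies $\|D\Phi-I\|\le1/2$, so it is a diffeomorphism of $X$ onto itself. Since $\kappa(\Phi_j)\le1$, inequality (2.1) holds for all $\Phi_j$ with one constant, and hence for $\Phi$. Thus $\Phi$ preserves O(2)-convexity. Finally, $\|D\Phi(z+t_ja)-D\Phi(z)\|\ge jt_j$ for $z\in Z_j$. Every ball contains such a pair of points for all large $j$. □

We conclude by comparing these results with Federer's theorem. His $C^{1,1}$ hypothesis is not necessary for preserving the class, even near a single point of the domain. It becomes necessary when one more variable is adjoined, as happens when sets are replaced by epigraphs.

COROLLARY 7.1. *The mapping $(x,s)\mapsto(\Phi(x),s)$ of $U\times\mathbb R$ onto $V\times\mathbb R$ preserves O(2)-convexity if and only if $\Phi$ is a $C^1$ diffeomorphism with locally Lipschitz derivative.*

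*Proof.* Sufficiency follows from Theorem 2.1(iii). For necessity, apply (2.2) to the increment $(h,\|h\|)$. For some $\lambda$ we get
$$\|\Phi(x+h)-\Phi(x)-\lambda D\Phi(x)h\|+|1-\lambda|\,\|h\|\le C\|h\|^2 .$$
Hence (6.3) holds with $\omega(t)=t$, and so does (6.4). □
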